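\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of unknown dynamics in the optimal steering\\ of a linear stochastic ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum-energy steering of $N$ identical $n$-dimensional linear stochastic systems, simultaneously and over a fixed interval, from a Gaussian distribution to a prescribed final mean and covariance, when the system matrices have to be learned on the way. The unknown part of the model enters through the noise channels and ranges over a compact set of controllable models. The final moments must be met exactly for all of them. We ask by how much the total energy has to exceed the minimum attainable with a known model. If only the drift matrix is unknown, the least worst-case excess is asymptotic to $\kappa\log N$, with an explicit constant $\kappa$. If the input matrix is unknown as well, the least worst-case excess over a small ball of models is of order $N^{2k/(4k+1)}$, where $k\in\{1,\dots,n,\infty\}$ is given by a Kalman-type rank test at the center. Here the lower bound requires a sensitivity condition, for which we give simple criteria. For $n\ge2$ all the exponents $2/5,4/9,\dots,2n/(4n+1),1/2$ occur. With two or more linearly independent inputs the exponent is $2/5$ for almost every target covariance. Our controls also bring the law of each particle close to the Gaussian target in total variation, with an explicit rate.
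\end{abstract}

\section{Introduction}
Systems that one wishes to steer in distribution often come in large numbers, as do the particles of a beam, the resonators of an array or the members of a swarm. Schr\"odinger's original question \cite{Sch} concerned such a cloud. For linear dynamics and Gaussian marginals its control version is well understood. Chen, Georgiou and Pavon \cite{CGP1} found the minimum-energy feedback in closed form when control and noise share the same channels, and formulated the problem with distinct channels in \cite{CGP2}. Liu and Tsiotras \cite{LT} proved existence and uniqueness in the latter case. The optimal policy applies one time-varying gain to every particle.

That gain depends on stiffnesses, friction coefficients and actuator gains, which are seldom known accurately. Data-driven versions of the theory \cite{PT1,PT2,MT,SK} therefore design the control from records collected beforehand. A cloud needs no such record, since its particles produce data while they are being steered. However, the transfer must begin before the data have arrived, and it must end on time. The least energy needed for this has, to our knowledge, not been determined.

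The analogous quantity in adaptive regulation is the regret. Lai \cite{Lai} obtained a logarithmic regret with a sharp constant for stochastic regression models. In the linear quadratic problem a constant gain cannot separate the drift matrix from the input matrix \cite{Pol}. The regret then grows like the square root of the horizon \cite{SF,ZS}, although it can be logarithmic when one of the two matrices is known \cite{CCK}. When a finite-horizon problem is repeated, the time variation of the optimal gain can restore identifiability and give logarithmic regret \cite{BGHZ}. Learning from several pooled trajectories is studied in \cite{HF}, and learning along one trajectory of finite length in \cite{CEFRW}. Our setting differs from these: the final statistics are constrained, the horizon is fixed and is run only once, and the large parameter is the size $N$ of the cloud.

In the present paper we determine the least excess of the total energy over its value for a known model. The model ranges over a compact set of controllable systems, its unknown part enters through the noise channels, and the final mean and covariance are imposed exactly. The answer takes two forms.

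If only the drift matrix is unknown, the excess is $\kappa\log N$ to leading order (Theorem \ref{thm:log}). The constant $\kappa$ is a squared norm of the derivative of the initial optimal gain with respect to the drift. In the setting of \cite{CGP1} it is obtained by differentiating the closed-form solution given there.

If the input matrix is unknown too, the excess near a given model is of order
\[
N^{\gamma_k},\qquad \gamma_k:=\frac{2k}{4k+1},\qquad \gamma_\infty:=\frac12,
\]
provided that the model satisfies a sensitivity condition (Theorem \ref{thm:pow}). The index $k$ is read off from a rank test on the solution of the Riccati equation at time zero. With two or more independent inputs the condition holds and $k=1$ for almost every target, so the typical law is $N^{2/5}$.

The exponents have a simple origin. The optimal gain does reveal the input matrix through its variation in time, but slowly: by time $t$ it has supplied information of order $Nt^{2k+1}$ about the least visible parameter. Spending an energy $e$ on probing at the start supplies information of order $e$. Acting on the resulting estimates wastes about $N\int_0^T(e+Nt^{2k+1})^{-1}dt$, and this balances $e$ when $e$ is of order $N^{\gamma_k}$.

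The paper is organized as follows. Section \ref{sec:form} states the problem and introduces $\kappa$ and the index. Section \ref{sec:lower} gives lower bounds that hold for every control law, and Section \ref{sec:upper} constructs laws that attain them. The two are combined in Section \ref{sec:main}. Section \ref{sec:ex} treats Brownian, scalar and inertial particles, and shows that every exponent occurs.

\section{Problem formulation and variational analysis}\label{sec:form}
Consider $N$ particles
\[
dx^i(t)=Ax^i(t)dt+Bu^i(t)dt+B_1dw^i(t),\qquad 0\le t\le T,
\]
with $x^i\in\mR^n$ and $u^i\in\mR^m$. The $w^i$ are standard $p$-dimensional Wiener processes, and $B_1$ is a known matrix of rank $p\ge1$. The $x^i(0)$ are centered Gaussian with covariance $\Sigma_0>0$. Initial states and noises are mutually independent. We collect states, inputs and noises as the columns of matrices $X$, $U$ and $W$, and set
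\[
Z:=\begin{bmatrix}X\\U\end{bmatrix},\qquad S:=\frac1NXX'.
\]
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The system matrices have the form
\[
[A\;\;B]=[A_0\;\;B_0]+B_1\theta,
\]
where $A_0,B_0$ are known and $\theta$ is not. If $B_1$ is square, this places no restriction on $(A,B)$. From the states we can form
\begin{equation}\label{obs}
dY:=(B_1'B_1)^{-1}B_1'\big(dX-(A_0X+B_0U)dt\big)=\theta Z\,dt+dW.
\end{equation}
We consider two parameter spaces.
\begin{itemize}
\item \emph{Case 1 (unknown drift):} $\theta=[\Theta\;\;0]$ with $\Theta\in\mR^{p\times n}$. We identify $\theta$ with $\Theta$.
\item \emph{Case 2 (unknown drift and input matrix):} $\theta\in\mR^{p\times(n+m)}$.
\end{itemize}
In either case $\theta$ lies in a known compact subset $\cK$ of the parameter space, and $(A,B)$ is controllable throughout $\cK$. Constants $c,C>0$ may change from line to line. They never depend on $N$, on $t$, on $\theta\in\cK$ or on the control law.

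A \emph{control law} specifies $U(t)$ as a function of $t$, of $\{X(s)\mid s\le t\}$ and of an independent auxiliary random variable. It does not depend on $\theta$. For every $\theta\in\cK$ we require that the closed loop have a strong solution, unique up to any stopping time, and finite expected energy. Let $\bP^t_\theta$ be the joint law of the auxiliary variable and of the path up to time $t$. Girsanov's theorem \cite{LS} and localization bound the relative entropy by
\begin{equation}\label{KL}
{\rm KL}(\bP^t_\theta\,\|\,\bP^t_{\tilde\theta})\le\frac12\,\E_\theta\int_0^t|(\tilde\theta-\theta)Z|^2ds.
\end{equation}

Fix $\Sigma_T>0$. A control law is \emph{admissible} if
\begin{equation}\label{adm}
\E_\theta\, x^i(T)=0,\qquad \E_\theta\, x^i(T)x^i(T)'=\Sigma_T\qquad\text{for all $i$ and all }\theta\in\cK.
\end{equation}

We first recall the solution for a known model. Consider the Riccati equation and the gain
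\begin{equation}\label{ric}
\dot\Pi=-A'\Pi-\Pi A+\Pi BB'\Pi,\qquad F(t)=-B'\Pi(t),
\end{equation}
and let $\Sigma(t)$ be the state covariance under $u=Fx$, starting from $\Sigma_0$. By \cite[Lemmas 2, 5, 6 and Theorem 2]{LT}, the solution of \eqref{ric} exists on $[0,T]$ if and only if
\begin{equation}\label{dom}
\Pi(0)<\Big(\int_0^Te^{-At}BB'e^{-A't}dt\Big)^{-1}.
\end{equation}
Moreover, $\Pi(0)\mapsto\Sigma(T)$ maps this set bijectively onto the positive definite matrices, with nonsingular Jacobian, and the gain for which $\Sigma(T)=\Sigma_T$ is optimal. We denote the corresponding objects by $\Pi_\theta$, $F_\theta$ and $\Sigma_\theta$, and the optimal energy of one particle by $J(\theta)$. By the implicit function theorem, they are real analytic in $t$, $\theta$, $\Sigma_0$ and $\Sigma_T$. For $B_1=B$, the formula of \cite{CGP1} reads
\begin{equation}\label{closed}
\Pi_\theta(0)=\Phi'M^{-1}\Phi+\tfrac12\Sigma_0^{-1}-\Sigma_0^{-1/2}\Big(\tfrac14I+\Sigma_0^{1/2}\Phi'M^{-1}\Sigma_TM^{-1}\Phi\Sigma_0^{1/2}\Big)^{1/2}\Sigma_0^{-1/2},
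\end{equation}
with $\Phi=e^{AT}$ and $M=\int_0^Te^{At}BB'e^{A't}dt$.

\begin{problem}\label{prob}
For a control law, define the \emph{excess energy}
\[
R_N(\theta):=\E_\theta\int_0^T|U|^2dt-NJ(\theta).
\]
Determine whether admissible laws exist and, if so, find the growth in $N$ of
\[
R_N^*(\cK):=\inf_{\rm admissible}\ \sup_{\theta\in\cK}R_N(\theta).
\]
\end{problem}

The completion of squares used in \cite{CGP1} turns this into a question about
\[
D_N(\theta):=\E_\theta\int_0^T|U-F_\theta X|^2dt,
\]
which measures how well the optimal feedback is imitated.

\begin{prop}\label{prop:id}
For every control law,
\begin{equation}\label{id}
R_N(\theta)=D_N(\theta)-N\tr\big(\Pi_\theta(T)(\E_\theta S(T)-\Sigma_T)\big).
\end{equation}
In particular, $R_N=D_N$ for admissible laws. If $D_N(\theta)\le N$, then
\begin{equation}\label{apriori}
\E_\theta|X(t)|^2\le CN,\qquad \E_\theta\sup_{s\le t}|S(s)-\Sigma_0|\le C(t^{1/2}+N^{-1/2}).
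\end{equation}
\end{prop}
\begin{proof}
By It\^o's rule and \eqref{ric}, up to a martingale increment,
\[
|U|^2dt+d\langle X,\Pi_\theta X\rangle=\big(|U-F_\theta X|^2+N\tr(B_1'\Pi_\theta B_1)\big)dt.
\]
Take expectations and subtract the same identity for $U=F_\theta X$. This gives \eqref{id}. Next, write the drift as $(A+BF_\theta)X+B(U-F_\theta X)$. The inequalities of Gronwall and Doob give
\[
\E\sup_s|X(s)|^2\le C(N+D_N),\qquad \E\sup_{s\le t}|X(s)-X(0)|^2\le Ct(N+D_N).
\]
Since $\E|S(0)-\Sigma_0|\le CN^{-1/2}$, \eqref{apriori} follows from the Cauchy--Schwarz inequality.
\end{proof}

We now introduce the quantities that govern $D_N$. Let $\partial_v$ denote the derivative with respect to $\theta$ in the direction $v$. In Case 1, let $E_\alpha$ run through the standard basis of $\mR^{p\times n}$, put $v_\alpha:=E_\alpha\Sigma_0^{-1/2}$, and define
\begin{equation}\label{kappa}
\kappa(\theta):=\sum_\alpha\big|\partial_{v_\alpha}F_\theta(0)\,\Sigma_0^{1/2}\big|^2.
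\end{equation}

\begin{defn}\label{def:index}
In Case 2, put $\bar A:=A+BF_\theta(0)$ and $P:=\dot\Pi_\theta(0)$. The \emph{index} of $\theta$ is the least $k\ge1$ such that
\[
\operatorname{rank}\big[\,B'P,\;B'\bar A'P,\;\dots,\;B'(\bar A')^{k-1}P\,\big]=m.
\]
It is $\infty$ if there is no such $k$. A parameter of index $k$ is \emph{sensitive} if there are $\lambda\in\mR^p$ and $b\in\mR^m$ such that $P\bar A^iBb=0$ for $0\le i<k-1$ and
\begin{equation}\label{v}
\partial_vF_\theta(0)\ne0\qquad\text{for}\quad v:=\lambda b'\,[-F_\theta(0)\;\;I].
\end{equation}
\end{defn}

By the Cayley--Hamilton theorem, a finite index is at most $n$. The set of parameters with index at most $k$ is open. The next lemma says that $k$ is the highest order to which a combination of the rows of $F_\theta$ can be stationary at $t=0$.

\begin{lemma}\label{lem:index}
i) For $v$ as in Definition \ref{def:index}, $v\left[\begin{smallmatrix}I\\F_\theta(t)\end{smallmatrix}\right]=O(t^k)$. This function vanishes identically if $k=\infty$.

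ii) Suppose that the index is at most $k<\infty$ on a compact set of controllable parameters. Then, on that set and for $0<t\le T$,
\[
\int_{t/2}^t\begin{bmatrix}I\\F_\theta(s)\end{bmatrix}\begin{bmatrix}I\\F_\theta(s)\end{bmatrix}'ds\ge c\,t^{2k+1}I.
\]
\end{lemma}
\begin{proof}
The difference $\Delta(t):=\Pi_\theta(t)-\Pi_\theta(0)$ satisfies $\dot\Delta=P-\bar A'\Delta-\Delta\bar A+\Delta BB'\Delta$. We claim that if $P\bar A^jx=0$ for all $j<i$, then
\begin{equation}\label{taylor}
\Delta(t)x=(-1)^i\frac{t^{i+1}}{(i+1)!}P\bar A^ix+O(t^{i+2}).
\end{equation}
This is clear for $i=0$. For $i\ge1$, the claim for $i-1$ gives $\Delta x=O(t^{i+1})$, and therefore $\dot\Delta x=-\Delta\bar Ax+O(t^{i+1})$. Applying the claim for $i-1$ to $\bar Ax$ and integrating proves \eqref{taylor}.

Now $b'(F_\theta(t)-F_\theta(0))=-(\Delta(t)Bb)'$. Hence i) follows from \eqref{taylor}, together with analyticity if $k=\infty$.

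For ii), let $(a,b)$ be a unit vector. By \eqref{taylor}, the Taylor polynomial of degree $k$ of $a'+b'F_\theta(s)$ at $s=0$ is not zero. By compactness, its coefficient vector has norm at least $c$. After rescaling the interval, the integral of its squared norm over $[t/2,t]$ is seen to be at least $ct^{2k+1}$. The remainder contributes $O(t^{2k+3})$, which proves ii) for small $t$. For the other values of $t$, use compactness and the fact that a nonzero analytic function cannot vanish on an interval.
\end{proof}

Sensitivity can often be checked without differentiating $\Pi_\theta$.

\begin{lemma}\label{lem:sens}
i) If $\operatorname{rank}F_\theta(0)B_1\ge2$, then $\theta$ is sensitive. The same is true if $m\ge2$, the index is $1$ and $F_\theta(0)B_1\ne0$.

ii) Fix $\theta$ and $\Sigma_0$, and suppose that $\operatorname{rank}B=m$. For almost every $\Sigma_T$, the index is $1$ and $F_\theta(0)B_1\ne0$.
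\end{lemma}
\begin{proof}
In the direction \eqref{v} we have $\partial_vB=B_1\lambda b'$, so
\[
\partial_vF_\theta(0)\,B=b\,\big(F_\theta(0)B_1\lambda\big)'-B'\,\partial_v\Pi_\theta(0)\,B.
\]
The last term is symmetric. Hence $\partial_vF_\theta(0)\neq0$ whenever $b$ and $F_\theta(0)B_1\lambda$ are linearly independent. By the definition of the index, some $b\ne0$ is allowed in Definition \ref{def:index}, and every $b$ is allowed if the index is $1$. This proves i).

Both $\det(B'P^2B)$ and $B'\Pi(0)B_1$ are polynomials in $\Pi(0)$. The second is not identically zero, because $B$ and $B_1$ are nonzero. Neither is the first: for $\Pi(0)=-sI$ we have $s^{-2}PB\to BB'B$ as $s\to\infty$. Since $\Pi(0)\mapsto\Sigma_T$ is a diffeomorphism, ii) follows.
\end{proof}

\section{Lower bounds on the energy}\label{sec:lower}
The bounds of this section hold for all control laws, admissible or not. The first rests on the van Trees argument \cite{GL}, which was applied to adaptive regulation in \cite{ZS}. We use it at each instant, with a stopping time that keeps the information under control.

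\begin{prop}\label{prop:low1}
In Case 1, let $\theta_0$ be an interior point of $\cK$, and let $\mathcal O\subset\cK$ be a neighborhood of $\theta_0$. Every sequence of control laws satisfies
\[
\liminf_{N\to\infty}\frac1{\log N}\sup_{\theta\in\mathcal O}D_N(\theta)\ge\kappa(\theta_0).
\]
\end{prop}
\begin{proof}
Write $\kappa=\kappa(\theta_0)$ and $G_\alpha=\partial_{v_\alpha}F_{\theta_0}(0)$. We may assume that $\kappa>0$ and that $D_N\le N$ on $\mathcal O$. Fix a small $\eta>0$; the constants $C$ below do not depend on it. Draw $\theta$ from a density $\pi$ that is the square of a smooth function supported within distance $\eta$ of $\theta_0$. Probabilities and expectations now include this draw.

Let $\sigma$ be the first time at which $|S-\Sigma_0|\ge\eta$. By \eqref{apriori}, there is $t_\eta\in(0,\eta]$ such that $\bP(\sigma>t_\eta)\ge1-\eta$ for all large $N$. Fix $t\le t_\eta$. Let $L(\theta)$ be the Girsanov likelihood, relative to $\theta_0$, of the data up to $t\wedge\sigma$. Then
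\[
\ell_\alpha:=\partial_{v_\alpha}\log(\pi L)=\partial_{v_\alpha}\log\pi+\int_0^{t\wedge\sigma}\langle v_\alpha X,dW\rangle.
\]
The two terms are uncorrelated, and $\tr(v_\alpha\Sigma_0v_\beta')=\delta_{\alpha\beta}$. Therefore, as matrices,
\begin{equation}\label{info}
\big[\E\,\ell_\alpha\ell_\beta\big]\le(1+C\eta)(I_\pi+Nt)\,I,
\end{equation}
where $I_\pi<\infty$ depends only on $\pi$.

On the event $\mathcal A=\{\sigma>t\}$, both $U(t)$ and $X(t)$ are functions of the data. Integrate by parts in $\theta$ with the data held fixed, and then average over the data. For almost every $t$ this gives
\begin{align*}
\E\Big\{1_{\mathcal A}\Big\langle U-F_\theta X,\sum_\alpha\ell_\alpha G_\alpha X\Big\rangle\Big\}
&=N\,\E\Big\{1_{\mathcal A}\sum_\alpha\tr\big(\partial_{v_\alpha}F_\theta(t)\,S\,G_\alpha'\big)\Big\}\\
&\ge N(\kappa-C\eta).
\end{align*}
On the other hand, $S\le(1+C\eta)\Sigma_0$ on $\mathcal A$, so \eqref{info} and \eqref{kappa} give
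\[
\E\Big\{1_{\mathcal A}\Big|\sum_\alpha\ell_\alpha G_\alpha X\Big|^2\Big\}\le(1+C\eta)\,N\kappa\,(I_\pi+Nt).
\]
By the Cauchy--Schwarz inequality,
\[
\E|U(t)-F_\theta(t)X(t)|^2\ge\frac{(\kappa-C\eta)N}{I_\pi+Nt}.
\]
Integration over $[0,t_\eta]$ yields $\int D_N\,\pi\,d\theta\ge(\kappa-C\eta)\log(1+Nt_\eta/I_\pi)$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

In Case 2 we use Le Cam's two-point method \cite{Tsy}. The two models call for different gains, but they produce nearly the same closed loop for a while. A controller can tell them apart only by departing from the optimal feedback.

\begin{prop}\label{prop:low2}
In Case 2, let $\theta_0$ be a sensitive interior point of $\cK$, with index $k$ and direction $v$ as in \eqref{v}. Put $\gamma=\gamma_k$. There are $\delta,c>0$ such that, for all large $N$, every control law satisfies
\[
D_N(\theta_0)+D_N(\theta_0+\delta N^{-\gamma/2}v)\ge cN^{\gamma}.
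\]
\end{prop}
\begin{proof}
We may assume that $D_N(\theta_0)\le N^\gamma$. Put
\[
r=\delta N^{-\gamma/2},\qquad\theta_1=\theta_0+rv,\qquad\tau=\tau_0N^{2\gamma-1}\le\tau_0.
\]
By \eqref{v} and \eqref{apriori}, we can choose $\tau_0\le\min(1,T)$ so small that two things hold for large $N$. First, $|\partial_vF_{\theta_0}(t)|\ge c$ on $[0,\tau_0]$. Second, the event $\mathcal A=\{S\ge\Sigma_0/2\text{ on }[0,\tau]\}$ has probability at least $3/4$ under $\theta_0$.

We have
\[
vZ=v\begin{bmatrix}I\\F_{\theta_0}\end{bmatrix}X+\lambda b'(U-F_{\theta_0}X).
\]
Thus \eqref{KL}, \eqref{apriori} and Lemma \ref{lem:index} i) give
\[
{\rm KL}(\bP^\tau_{\theta_0}\|\bP^\tau_{\theta_1})\le Cr^2\big(N\tau^{2k+1}+D_N(\theta_0)\big)\le C\delta^2.
\]
Here the term $N\tau^{2k+1}$ is at most $N^\gamma$, and it is absent if $k=\infty$. By Pinsker's inequality, we can fix $\delta$ so that the two laws differ by at most $1/4$ on any event.

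The variables $V_j=\int_0^\tau|U-F_{\theta_j}X|^2dt$, $j=0,1$, are functions of the data up to time $\tau$. On $\mathcal A$, for large $N$,
\[
V_0+V_1\ge\frac12\int_0^\tau|(F_{\theta_1}-F_{\theta_0})X|^2dt\ge cr^2N\tau=c\,\delta^2\tau_0N^\gamma=:2z.
\]
Consequently
\[
\bP_{\theta_0}(V_0\ge z)+\bP_{\theta_1}(V_1\ge z)\ge\bP_{\theta_0}(\mathcal A)-\tfrac14\ge\tfrac12,
\]
and $D_N(\theta_0)+D_N(\theta_1)\ge z/2$.
\end{proof}

\section{Construction of the control}\label{sec:upper}
The control is built in three steps. On $[0,T/2]$ we apply the optimal gain of an estimated model. At $T/2$ we plan afresh from the observed sample covariance. A small error in the final covariance remains, and it is cancelled by one particle set aside for that purpose.

In Case 1, put $\gamma=0$. In Case 2, suppose that the index is at most $k\le\infty$ on $\cK$, and put $\gamma=\gamma_k$. In both cases let
\[
\eps:=N^{\gamma-1}.
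\]
Fix a compact neighborhood $\cK'$ of $\cK$ on which controllability and the bound on the index persist. We take $N$ large throughout. The symbol $O_*(a)$ stands for a random quantity whose $L^q$ norm is at most $C_qa$ for every $q<\infty$.

\subsection{Learning on the first half of the interval}
Our laws have the following form. On an initial interval $[0,t_0]$, where $t_0=0$ in Case 1 and $t_0=\eps$ in Case 2, the input is a constant matrix $U_0$ of independent standard Gaussian variables. Afterwards $U=\hat F(t)X$, where the gain $\hat F$ is bounded and is selected at finitely many update times. Such a closed loop is well posed.

\begin{lemma}\label{lem:S}
For such a law, $\sup_t|S(t)|=O_*(1)$ and, for every $q\geq1$,
\begin{equation}\label{Scomp}
\|S(t)-\Sigma_\theta(t)\|_{L^q}\le C_q\Big(\eps^{1/2}+\int_{t_0}^{t\vee t_0}\|\hat F-F_\theta\|_{L^q}ds\Big).
\end{equation}
There is $c_1>0$, depending on the law only through the bound on $\hat F$, for which the following event $\cG$ has probability at least $1-C_qN^{-q}$ for every $q$:
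\[
S(t)\in\cS:=\{c_1I\le S\le c_1^{-1}I\}\ \text{ for all }t,\quad\text{and, in Case 2,}\quad ZZ'\ge c_1NI\ \text{ on }[0,t_0].
\]
\end{lemma}
\begin{proof}
Gronwall's inequality gives $\sup|X|\le C(|X(0)|+|U_0|+\sup|W|)=O_*(N^{1/2})$. Similarly, $\sup_{t\le t_0}|X(t)-X(0)|=O_*((Nt_0)^{1/2})$. Thus, uniformly on $[0,t_0]$, we have $S=\Sigma_0+O_*(\eps^{1/2})$ and, in Case 2, $ZZ'/N={\rm diag}(\Sigma_0,I)+O_*(\eps^{1/2})$.

After $t_0$,
\[
dS=\big((A+B\hat F)S+S(A+B\hat F)'+B_1B_1'\big)dt+d\mathcal M,\qquad d\mathcal M=N^{-1}(B_1dW\,X'+X\,dW'B_1').
\]
The Burkholder--Davis--Gundy inequality gives $\sup|\mathcal M|=O_*(N^{-1/2})$. Let $\bar S$ solve the same equation without $\mathcal M$, with $\bar S(t_0)=\Sigma_0$. The transition matrices of $A+B\hat F$ and their inverses are bounded, so $\bar S$ and $\bar S^{-1}$ are bounded. By Gronwall's inequality,
\[
\sup|S-\bar S|=O_*(\eps^{1/2}),\qquad|\bar S(t)-\Sigma_\theta(t)|\le C\Big(t_0+\int_{t_0}^t|\hat F-F_\theta|ds\Big).
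\]
This proves \eqref{Scomp}. The bound on the probability of $\cG$ follows from Markov's inequality.
\end{proof}

On $[t_0,T/2]$ we use only gains $F_\vartheta$ with $\vartheta\in\cK'$. We take $c_1$ and $\cG$ from the lemma for this bound and this interval. We also take $c_1$ so small that $\cS$ contains every $\Sigma_\theta(t)$, $\theta\in\cK$. Put $X^\dagger=X'(XX')^{-1}$ when $S\in\cS$, and $X^\dagger=0$ otherwise. Then $|X^\dagger|^2\le C/N$ and, on $\cG$, \eqref{obs} becomes
\begin{equation}\label{white}
dY\,X^\dagger=\theta\begin{bmatrix}I\\\hat F\end{bmatrix}dt+dW\,X^\dagger,\qquad t_0\le t\le T/2.
\end{equation}
In other words, the cloud displays its closed-loop matrix in a noise of intensity $1/N$.

Each raw estimate below equals $\theta+\mu$ on $\cG$. Here $\mu$ is a stochastic integral with mean zero and $\mu=O_*(a)$, for some $a$ between $cN^{-1/2}$ and $C$. We \emph{clip} the estimate by replacing it with a fixed point of $\cK$ if it falls outside $\cK'$. On $\cG$ this happens only if $|\mu|\ge c$. The clipped estimate $\vartheta$ therefore satisfies
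\begin{equation}\label{clip}
\vartheta=\theta+\mu+O_*(a^2).
\end{equation}

\begin{prop}\label{prop:first}
There is a law on $[0,T/2]$ of the above form such that
\begin{equation}\label{firstcost}
\E_\theta\int_0^{T/2}|U-F_\theta X|^2dt\le\begin{cases}\kappa(\theta)\log N+C&\text{in Case 1,}\\CN^\gamma&\text{in Case 2.}\end{cases}
\end{equation}
At time $T/2$ it delivers an estimate $\vartheta\in\cK'$ with
\begin{equation}\label{handover}
\vartheta-\theta=O_*(\eps^{1/2}),\qquad|\E_\theta\vartheta-\theta|\le C\eps,\qquad S(T/2)-\Sigma_\theta(T/2)=O_*(\eps^{1/2}).
\end{equation}
\end{prop}
\begin{proof}
\emph{Case 1.} Let $t_j=j/N$, and let $\vartheta_0$ be any point of $\cK$. For $j\ge1$, let $\vartheta_j$ be the clipped value of $t_j^{-1}\int_0^{t_j}dY\,X^\dagger$. Use $\hat F=F_{\vartheta_j}$ on $[t_j,t_{j+1})$. Then \eqref{clip} holds with
\[
\mu_j=t_j^{-1}\int_0^{t_j}dW\,X^\dagger=O_*(j^{-1/2}).
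\]
For $t\in[t_j,t_{j+1})$ and $j\geq1$, Taylor's formula and \eqref{Scomp} give
\[
\hat F(t)-F_\theta(t)=\partial_{\mu_j}F_\theta(0)+O_*(tj^{-1/2}+j^{-1}),\qquad S(t)=\Sigma_0+O_*(t+N^{-1/2}).
\]
We have $(X^\dagger)'X^\dagger=(NS)^{-1}$ when $S\in\cS$. It\^o's isometry and \eqref{kappa} therefore give
\[
\E\big|\partial_{\mu_j}F_\theta(0)\Sigma_0^{1/2}\big|^2=j^{-1}\big(\kappa(\theta)+O(t_j+N^{-1/2})\big).
\]
Since $|U-F_\theta X|^2=N\tr\big((\hat F-F_\theta)S(\hat F-F_\theta)'\big)$, the $j$th interval contributes at most
\[
j^{-1}\big(\kappa(\theta)+Cj/N+Cj^{-1/2}\big)
\]
to \eqref{firstcost}. The interval $[0,t_1)$ contributes at most $C$. Summing over $j\le NT/2$ proves \eqref{firstcost}.

Let $\vartheta$ be the last of the $\vartheta_j$. The first two parts of \eqref{handover} follow from \eqref{clip}. The third follows from \eqref{Scomp}, because $\|\hat F-F_\theta\|_{L^q}\le C_q(Nt)^{-1/2}$ and $t^{-1/2}$ is integrable.

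\emph{Case 2.} On $[0,t_0]$, put $Z^\dagger=Z'(ZZ')^{-1}$ when $ZZ'\ge c_1NI$, and $Z^\dagger=0$ otherwise. Let $\vartheta_0$ be the clipped value of $t_0^{-1}\int_0^{t_0}dY\,Z^\dagger$. It satisfies \eqref{clip} with $a=(Nt_0)^{-1/2}=N^{-\gamma/2}$. This probing interval contributes at most $CNt_0=CN^\gamma$ to \eqref{firstcost}.

Next, let $t_1<\dots<t_l=T/2$, with $t_{j+1}=2t_j$ and
\[
\tfrac14TN^{2\gamma-1}<t_1\le\tfrac12TN^{2\gamma-1}.
\]
For large $N$ we have $t_0\le t_1/2$. Use $\hat F=F_{\vartheta_j}$ on $[t_j,t_{j+1})$, for $0\le j<l$.

If $k=\infty$, then $l=1$ and we put $\vartheta=\vartheta_0$. If $k<\infty$, define $\vartheta_j$ for $1\le j\le l$ as the clipped value of
\[
\Big(\int_{t_j/2}^{t_j}dY\,X^\dagger H'\Big)V^{-1},\qquad H(t)=\begin{bmatrix}I\\F_{\vartheta_{j-1}}(t)\end{bmatrix},\qquad V=\int_{t_j/2}^{t_j}HH'dt,
\]
and put $\vartheta=\vartheta_l$. Both $H$ and $V$ are known at time $t_j/2$. By \eqref{white}, the error on $\cG$ is $\mu=\int dW\,X^\dagger H'V^{-1}$. Its quadratic variation is at most $CN^{-1}\tr V^{-1}$. Lemma \ref{lem:index} ii), applied on $\cK'$, shows that \eqref{clip} holds with $a=(Nt_j^{2k+1})^{-1/2}$.

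Altogether,
\[
N\int_{t_0}^{T/2}\|\hat F-F_\theta\|_{L^q}^2dt\le C_q\Big(N^{1-\gamma}t_1+\sum_{1\le j<l}t_j^{-2k}\Big)\le C_qN^\gamma,
\]
where the sum is empty if $k=\infty$. Since $S=O_*(1)$, H\"older's inequality gives \eqref{firstcost}. The third part of \eqref{handover} follows from \eqref{Scomp} and the Cauchy--Schwarz inequality. The first two follow from \eqref{clip}, because the last estimate has $a^2\le C\eps$.
\end{proof}

\subsection{Planning afresh at the midpoint}
Let $\beta\ge0$ be a constant, to be chosen later, and aim slightly low, at $\Sigma^-:=\Sigma_T-\beta\eps I$. For $\vartheta\in\cK'$ and $S\in\cS$, let $\tilde F(t;\vartheta,S)$ be the optimal gain that steers the model $\vartheta$ from covariance $S$ at time $T/2$ to covariance $\Sigma^-$ at time $T$. On $[T/2,T]$ we use $\hat F=\tilde F(\cdot\,;\vartheta,S(T/2))$, with $\vartheta$ from Proposition \ref{prop:first}. If $S(T/2)\notin\cS$, we use $\hat F=0$.

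\begin{prop}\label{prop:second}
There is a constant $C_1$, independent of $\beta$, such that for $N$ large enough in terms of $\beta$,
\begin{equation}\label{bias}
\Sigma^--C_1\eps I\le\E_\theta S(T)\le\Sigma^-+C_1\eps I.
\end{equation}
The interval $[T/2,T]$ contributes at most $CN\eps$ to $D_N(\theta)$. The law of each $x^i(T)$ is symmetric, and it is within $C\eps$ of ${\mathcal N}(0,\Sigma_T)$ in total variation.
\end{prop}
\begin{proof}
The gain $\tilde F$ is smooth in $\vartheta$, $S$ and the target, with bounds that are uniform once $\Sigma^-\ge\Sigma_T/2$. By uniqueness, it equals $F_\theta$ when these three arguments are $\theta$, $\Sigma_\theta(T/2)$ and $\Sigma_T$. Hence \eqref{handover} gives $\hat F-F_\theta=O_*(\eps^{1/2})$ on $[T/2,T]$. This proves the bound on the contribution to $D_N$. Repeating the proof of \eqref{Scomp} from time $T/2$ also gives
\begin{equation}\label{fluct}
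S(T)-\Sigma_T=O_*(\eps^{1/2}).
\end{equation}

Let $\Psi(\vartheta,S)$ be the final covariance of the true system when it starts from $S$ and is driven by $\tilde F(\cdot\,;\vartheta,S)$. If $S(T/2)\in\cS$, the conditional mean of $S(T)$ at time $T/2$ is $\Psi(\vartheta,S(T/2))$. The function $\Psi$ is smooth, and $\Psi(\theta,S)=\Sigma^-$ for every $S$. Therefore
\[
\Psi(\vartheta,S)-\Sigma^-=\Lambda[\vartheta-\theta]+O\big(|\vartheta-\theta|^2+|\vartheta-\theta|\,|S-\Sigma_\theta(T/2)|\big),
\]
where $\Lambda$ is the derivative of $\Psi$ in $\vartheta$ at $(\theta,\Sigma_\theta(T/2))$, a nonrandom linear map. Taking expectations and using \eqref{handover} proves \eqref{bias}. The event $S(T/2)\notin\cS$ contributes less than any power of $1/N$.

Finally, multiply $X(0)$, $U_0$ and $W$ on the right by an $N\times N$ orthogonal matrix. This changes neither their joint law nor any estimate or gain, so the law of $X(T)$ is invariant under such multiplications. Given $S(T)$, the vector $x^i(T)$ is therefore distributed as $S(T)^{1/2}\xi$, where $\xi$ consists of $n$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mR^N$. By \cite{DF}, the law of $\xi$ is within $2(n+3)/(N-n-3)$ of ${\mathcal N}(0,I)$ in total variation.

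The measure ${\mathcal N}(0,S)$ differs from its first-order Taylor expansion at $S=\Sigma_T$ by at most $C|S-\Sigma_T|^2$ in total variation. This holds near $\Sigma_T$ by smoothness, and it is trivial away from $\Sigma_T$. Averaging over $S=S(T)$ and using \eqref{bias} and \eqref{fluct} completes the proof.
\end{proof}

\subsection{Removing the remaining error}
The total second moment of the cloud now falls short by an amount of order $N\eps$ that depends on $\theta$. We show that one particle can make up any such shortfall exactly. The method is to remove a fixed fraction of the remainder again and again, as in the Bernoulli factory of Keane and O'Brien \cite{KO}. The expensive stages are run with small probability and large weight, as in \cite{RG}. Let $\Sigma^0_\theta$ denote the final covariance of an uncontrolled particle.

\begin{lemma}\label{lem:bal}
Let $\Xi(\theta)$ be a continuous symmetric matrix function on $\cK$ with $\Xi(\theta)>\Sigma^0_\theta$. There is a control law for a single particle such that, for all $\theta\in\cK$,
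\[
\E_\theta\,x(T)=0,\qquad\E_\theta\,x(T)x(T)'=\Xi(\theta),\qquad\E_\theta\int_0^T|u|^2dt\le C\big(1+\max_\cK|\Xi|\big).
\]
The constant $C$ does not depend on $\Xi$.
\end{lemma}
\begin{proof}
We first describe an identification experiment. Divide $[0,T/2]$ into $m+1$ equal intervals, and let $\omega(t)$ take the values $0,e_1,\dots,e_m$ on them in turn. Let $y_\theta$ be the noiseless response from the origin to $\omega$, with zero input after $T/2$.

The components of $(y_\theta,\omega)$ are linearly independent on $[0,T/2]$. Indeed, suppose that $a'y_\theta+b'\omega\equiv0$. Continuity of $y_\theta$ forces $b=0$. Looking at the intervals in turn then gives $a'e^{At}Be_i\equiv0$ for each $i$, and so $a=0$ by controllability.

The experiment of size $L$ applies $\pm L\omega$, with a fair random sign. It computes the least squares estimate of $\theta$ from \eqref{obs} and returns a nearest point $\vartheta$ of $\cK$. As $L\to\infty$, the Gram matrix of the regressors, divided by $L^2$, tends to that of $(y_\theta,\omega)$, while the noise term is of order $L$. Hence $\vartheta\to\theta$ in probability, uniformly on $\cK$.

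For $\zeta\in\mR^n$, consider the minimum-energy open-loop input on $[T/2,T]$ that displaces the final state of the model $\vartheta$ by $\zeta$. Its energy is at most $C|\zeta|^2$. It displaces the true final state by $\Gamma(\theta,\vartheta)\zeta$, where $\Gamma$ is continuous and $\Gamma(\theta,\theta)=I$.

The control law selects a level $j\ge1$ with probability $p_j$, and applies no input with the remaining probability. At level $j$ it runs the experiment of size $L_j$. It then applies the above input with
\[
\zeta\sim{\mathcal N}\big(0,\,\Xi_j(\vartheta)/(2p_j)\big).
\]
Here $\Xi_1(\theta)=\Xi(\theta)-\Sigma^0_\theta$, and the other $\Xi_j$ are defined below. The final mean is zero. The final second moment is $\Sigma^0_\theta+\sum_j\Delta_j(\theta)$, where
\[
\Delta_j(\theta)=p_jL_j^2\,y_\theta(T)y_\theta(T)'+\tfrac12\,\E_\theta\big\{\Gamma(\theta,\vartheta)\,\Xi_j(\vartheta)\,\Gamma(\theta,\vartheta)'\big\}.
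\]

Suppose that $\Xi_j$ is continuous and positive definite. Choose $L_j\ge1$ so large that the expectation lies between $\frac34\Xi_j(\theta)$ and $\frac54\Xi_j(\theta)$ on $\cK$. Then choose $p_j>0$ so small that $p_jL_j^2\le2^{-j}$ and the first term is at most $\frac18\Xi_j(\theta)$. By \eqref{KL}, the law of $\vartheta$ is continuous in $\theta$ in total variation, so $\Delta_j$ is continuous. Thus $\Xi_{j+1}:=\Xi_j-\Delta_j$ is continuous and satisfies
\[
\tfrac14\Xi_j\le\Xi_{j+1}\le\tfrac58\Xi_j.
\]
The induction continues, and $\sum_j\Delta_j=\Xi_1$. The energy is at most $C\sum_j(p_jL_j^2+\max_\cK|\Xi_j|)$, and this series is dominated by a geometric one.
\end{proof}

\begin{prop}\label{prop:upper}
For all large $N$ there is an admissible law such that, on $\cK$,
\[
R_N(\theta)\le\begin{cases}\kappa(\theta)\log N+C&\text{in Case 1,}\\CN^\gamma&\text{in Case 2.}\end{cases}
\]
Under it, the law of each $x^i(T)$ is within $CN^{\gamma-1}$ of ${\mathcal N}(0,\Sigma_T)$ in total variation.
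\end{prop}
\begin{proof}
Set aside one particle, chosen uniformly at random. Steer the other $N-1$ as in Propositions \ref{prop:first} and \ref{prop:second}, and let $S$ and $\eps$ refer to this smaller cloud. Put
\[
\Xi(\theta):=N\Sigma_T-(N-1)\,\E_\theta S(T).
\]
This function is continuous, by \eqref{KL} and the uniform moment bound in Lemma \ref{lem:S}. Since $(N-1)\eps\ge1$, \eqref{bias} gives
\[
(\beta-C_1)I\le\Xi(\theta)\le CN^\gamma I
\]
when $\beta\ge C_1$. Fix $\beta$ with $(\beta-C_1)I>\Sigma^0_\theta$ on $\cK$, and steer the remaining particle by Lemma \ref{lem:bal}.

The second moments of the $N$ particles now add up to exactly $N\Sigma_T$. They are all equal, because of the random choice, so \eqref{adm} holds. The single particle uses an energy of at most $CN^\gamma$. By \eqref{id} and \eqref{bias}, the energy of the others is at most $(N-1)J(\theta)+CN^\gamma$ plus the right side of \eqref{firstcost}. Finally, a given particle is the one set aside with probability $1/N$, so the bound in total variation follows from Proposition \ref{prop:second}.
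\end{proof}

\section{The least excess energy}\label{sec:main}
We can now answer Problem \ref{prob}.

\begin{thm}\label{thm:log}
In Case 1, let $\cK$ be a compact set of controllable parameters that is the closure of its interior. Then admissible laws exist for all large $N$, and
\[
\lim_{N\to\infty}\frac{R_N^*(\cK)}{\log N}=\max_{\theta\in\cK}\kappa(\theta).
\]
More precisely, one sequence of admissible laws achieves $R_N(\theta)\le\kappa(\theta)\log N+C$ at all $\theta\in\cK$, with each final marginal within $C/N$ of ${\mathcal N}(0,\Sigma_T)$ in total variation. Conversely, every sequence of admissible laws satisfies
\[
\liminf_{N\to\infty}\ \sup_{\mathcal O}\frac{R_N}{\log N}\ge\sup_{\mathcal O}\kappa
\]
for every nonempty open set $\mathcal O\subset\cK$.
\end{thm}
\begin{proof}
For admissible laws, $R_N=D_N$ by Proposition \ref{prop:id}. Apply Propositions \ref{prop:low1} and \ref{prop:upper}, and use the continuity of $\kappa$.
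\end{proof}

\begin{thm}\label{thm:pow}
In Case 2, let $\cK$ be a compact set of controllable parameters, and let $k\in\{1,\dots,n,\infty\}$. The following hold for all large $N$.
\begin{itemize}
\item[i)] If the index is at most $k$ on $\cK$, then $R_N^*(\cK)\le CN^{\gamma_k}$. The bound is achieved with each final marginal within $CN^{\gamma_k-1}$ of ${\mathcal N}(0,\Sigma_T)$ in total variation.
\item[ii)] If the interior of $\cK$ contains a sensitive point of index $k$, then $R_N^*(\cK)\ge cN^{\gamma_k}$.
\end{itemize}
In particular, if $\cK$ is a sufficiently small closed ball about a sensitive point of index $k$, then
\[
cN^{\gamma_k}\le R_N^*(\cK)\le CN^{\gamma_k}.
\]
\end{thm}
\begin{proof}
Combine Propositions \ref{prop:id}, \ref{prop:low2} and \ref{prop:upper}. For the last statement, recall that the index is at most $k$ near a point of index $k$.
\end{proof}

Lemma \ref{lem:sens} gives the typical situation.

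\begin{cor}\label{cor}
Let $(A,B)$ be controllable with $\operatorname{rank}B=m\ge2$, and fix $B_1$, $\Sigma_0$ and $T$. For almost every $\Sigma_T$, the least excess energy in Case 2 over any sufficiently small ball about $(A,B)$ is of order $N^{2/5}$.
\end{cor}

\begin{remark}
The lower bounds do not depend on the precise form of the constraint \eqref{adm}. They apply to any law that reaches ${\mathcal N}(0,\Sigma_T)$ exactly. By \eqref{id}, they also apply if the error in $\E_\theta S(T)$ is uniformly $o(N^{-1}\log N)$ in Case 1, or $o(N^{\gamma_k-1})$ in Case 2. The device of Lemma \ref{lem:bal} serves only to make \eqref{adm} exact. Without it, and with $\beta=0$, the law is a linear feedback after the initial probing, has the same bounds on $R_N$, and misses $\Sigma_T$ by $O(N^{\gamma-1})$.
\end{remark}

\begin{remark}
The rate $N^{2/5}$ is not caused by a few exceptional parameters. Near a sensitive point of index $1$, keep $\lambda$ and $b$ fixed in \eqref{v}. The direction $v(\theta)$ is then smooth, and Proposition \ref{prop:low2} holds with locally uniform constants. Integrating it over $\theta_0$ shows that the average of $R_N$ over a small ball is at least $cN^{2/5}$ for every admissible law.
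\end{remark}

\section{Illustrative examples}\label{sec:ex}
\subsection{Brownian particles}
Take $B=B_1=I$, and let $\Sigma_0$ and $\Sigma_T$ be multiples of the identity. We compute $\kappa$ at $A=0$.

If $A$ is skew-symmetric, the scalar solution of \eqref{ric} found at $A=0$ is still a solution and gives the same covariances. The gain is therefore unchanged. If $A$ is symmetric, the closed-loop matrix $f=A-\Pi$ satisfies $\dot f=A^2-f^2$. It then depends on $A$ only through $A^2$, so the first variation of the gain is $-A$.

Thus the derivative in \eqref{kappa} is minus the orthogonal projection onto the symmetric matrices, and
\[
\kappa=\tfrac12\,n(n+1).
\]
Not knowing whether a linear force acts on Schr\"odinger's cloud costs $\frac12n(n+1)\log N$ to leading order, whatever the horizon and the two variances.

\subsection{A scalar system}
Let $dx=(ax+bu)dt+dw$, with both $a$ and $b\ne0$ unknown. The closed-loop coefficient $f=a+bF$ satisfies $\dot f=a^2-f^2$. For given marginals, $f(0)$ is therefore a function of $a^2$ alone. The derivative of this function is not zero. Indeed, increasing $a^2$ with $f(0)$ fixed increases $f(t)$ for all $t>0$, and hence increases $\Sigma(T)$, to first order.

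Along $v=[-F(0)\;\;1]$ we find
\[
\partial_vF(0)=-\frac{2aF(0)}{b}\,\frac{df(0)}{d(a^2)}.
\]
So the model is sensitive exactly when $aF(0)\ne0$. Its index is $1$ unless $f(0)=\pm a$, in which case it is $\infty$.

Suppose that $a\ne0$ and that the uncontrolled system does not already meet the target. Then the price near this model is of order $N^{2/5}$, except when $f\equiv-a$, where it is of order $N^{1/2}$. The exception occurs, for instance, if $a>0$ and $\Sigma_0=\Sigma_T=1/(2a)$. The optimal gain is then constant, and we meet the obstruction familiar from adaptive regulation.

\subsection{Inertial particles}
As in the first example of \cite{CGP1}, let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad\Sigma_0=I,\qquad T=1.
\]
If only stiffness and friction are uncertain, Theorem \ref{thm:log} applies, with $\kappa$ computed from \eqref{closed}. Now let the actuator gain be uncertain too. Corollary \ref{cor} does not apply, because $m=1$, but we show that the exponent is again $2/5$ for almost every $\Sigma_T$. By Lemma \ref{lem:sens} ii), only sensitivity has to be checked.

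Multiplying $B$ by a scalar divides the optimal gain by that scalar. Hence, for $v=[-F(0)\;\;1]$,
\[
\partial_vF(0)=-(I+\mathcal L)F(0),
\]
where $\mathcal L\Theta$ is the variation of $F(0)$ when $A$ moves in the direction $B\Theta$. The right side is analytic in $\Pi(0)$ on the convex set \eqref{dom}. Also, $F(0)$ can be any small row vector near $\Pi(0)=0$. It therefore suffices to show that $(I+\mathcal L)\Theta\ne0$ at $\Pi(0)=0$ for $\Theta=(1,0)$.

At that point, linearizing \eqref{ric} shows that the variation $\delta F(t)$ of the gain lies in the span of $(0,1)$, $(1,-2t)$ and $(-t,t^2)$. The requirement that $\Sigma(1)$ stay fixed says that $g=\Theta+\delta F$ is orthogonal to this span for the inner product
\[
\int_0^1g_1(t)\begin{bmatrix}1+t^2+t^3/3&t+t^2/2\\t+t^2/2&1+t\end{bmatrix}g_2(t)'dt,
\]
whose weight is the uncontrolled covariance. If $(I+\mathcal L)\Theta=g(0)$ were zero, we would have $g=(0,2t)+s(-t,t^2)$ for some $s$. Orthogonality to $(0,1)$ requires $5/3+s/8=0$, while orthogonality to $(-t,t^2)$ requires $1/5+7s/18=0$. These two equations are incompatible.

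\subsection{Every exponent occurs}
Let $n\ge2$ and $B=B_1=I$. Let $\Omega$ be skew-symmetric and tridiagonal, with nonzero entries next to the diagonal. For $1\le k\le n$, let $Q$ be the orthogonal projection onto the first $n-k+1$ coordinates. For $k=\infty$, let $Q=0$. Take
\[
A=\Omega+\tfrac12(Q-I),\qquad\Pi(0)=-I.
\]
This choice satisfies \eqref{dom}. Let $\Sigma_T$ be the covariance that it produces from any given $\Sigma_0$.

Then $P=A+A'+I=Q$, and $\bar A=A+I$ is tridiagonal. For finite $k$ and $1\le j\le k$, the conditions $P\bar A^ib=0$, $i<j$, say exactly that the first $n-k+j$ coordinates of $b$ vanish. The index is therefore $k$, and it is $\infty$ when $Q=0$. Since $F(0)B_1=I$, the model is sensitive by Lemma \ref{lem:sens}. By Theorem \ref{thm:pow}, the price near it is of order $N^{\gamma_k}$.

\section{Concluding remarks}
A large cloud of linear particles can be steered to a prescribed mean and covariance while its model is being learned, at an extra energy per particle that tends to zero. When only the drift is unknown, the total price is logarithmic, and its constant is obtained from the model-based solution. When the input matrix is unknown too, the price near a sensitive model is a power of $N$. The power is set by how quickly the optimal gain departs from its initial value, and it is typically $2/5$ under the hypotheses of Corollary \ref{cor}.

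Three questions are left open. We have not determined the constant in the power law. At models that are not sensitive we have proved only the upper bound. Finally, our laws meet the first two moments exactly but the Gaussian distribution only approximately, and we do not know whether the same rates can be achieved with the distribution imposed exactly.

\end{document}
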